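\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\On}{\mathrm{O}(n)}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\EE}{\mathbb E}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Global Convergence of Decentralized Complete Dictionary Learning via $\ell^4$-Norm Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked devices often need a common sparse representation of data that they cannot pool. The decentralized matching, stretching, and projection algorithm (DMSP) of Lu and Lian learns an $n\times n$ orthogonal dictionary for this purpose. Its known convergence theorem applies within Frobenius distance $O(1/n)$ of the solution, and needs a sample size that diverges as the error tends to zero. We remove both restrictions. For Bernoulli--Gaussian data of sparsity $\theta\in[1/n,1/3]$, one set of $O(n^3/\theta)$ samples ensures, with high probability, that the centralized algorithm MSP converges from almost every initial point to an accurate estimate of the whole dictionary. Given enough consensus rounds, DMSP follows it at a linear rate. The same holds for every fixed $\theta\in(0,1)$ with $O(n^4)$ samples. With gradient tracking and a small random dither, DMSP converges from every initial point after polynomially many iterations, using $O(\log n)$ network mixing times per iteration. The network may be directed and time-varying.
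\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ata} collected by sensors and personal devices are often too large or too sensitive to send to one server. Such data may still have a simple common structure. Dictionary learning (DL) looks for this structure by writing the observations as $Y=DX$ with $X$ sparse. In decentralized DL, each node holds some columns of $Y$, and the nodes must find $D$ through messages to their neighbors.

For orthogonal dictionaries, the \emph{Matching, Stretching, and Projection} algorithm (MSP) of Zhai et al.\ \cite{zhai} maximizes an $\ell^4$-norm with one singular value decomposition per iteration. Lu and Lian \cite{lu} introduced its decentralized form, DMSP. Both algorithms succeed in experiments without a special initialization, but their convergence theorems assume that the iterates are already near the dictionary. This paper gives a global analysis on a fixed finite data set.

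\subsection{Previous Work}

The relevant work falls into two groups. The first concerns decentralized algorithms. Cloud K-SVD \cite{raja} is analyzed by comparison with its centralized counterpart. The methods of \cite{dan,chen,wang} have sublinear guarantees of stationarity, which do not identify the limit with the true dictionary. The result closest to ours is \cite[Theorem 6]{lu}. It states that the deviation $\delta^{(t)}$ of DMSP from MSP contracts by a factor $\alpha\in(\theta,1)$ per iteration. For fixed $\theta$ and $\alpha$, it has three restrictions.
\begin{itemize}
\item All iterates must lie within Frobenius distance $O(1/n)$ of the solution.
\item The sample size must exceed a multiple of $n^2/(\delta^{(t)})^2$. This is at least of order $n^4$, and it diverges as $\delta^{(t)}\to0$.
\item The consensus error must lie in an interval defined by the centralized iterate. No number of communication rounds is specified.
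\end{itemize}

The second group concerns centralized algorithms. Zhai et al.\ \cite{zhai} showed that global maximizers of the empirical objective are near the dictionary, proved local convergence of an idealized iteration, and conjectured global convergence. The local analysis was extended to unitary matrices in \cite{taner}. Boumal \cite{boumal} and, independently, D.~Jin \cite{djin} proved that $\|U\|_4^4$ on the orthogonal group has positive curvature in some direction at every critical point other than a signed permutation. This settles the infinite-sample landscape. Convergence of MSP on data requires two further steps. The classification must survive sampling error, and saddle avoidance must be proved for a map that has no step size and is discontinuous where the gradient matrix is singular. For a related polar iteration on generic tensors, Hu and Ye \cite{hu} proved linear convergence to a stationary point.

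Other centralized methods have recovery guarantees. Those of \cite{sun,bai} find one atom at a time, with $\widetilde O(n^4)$ samples in \cite{bai} at constant sparsity. Alternating minimization converges locally with $O(n/\theta^2)$ samples if the nonzero coefficients are bounded away from zero \cite{liang}. In independent component analysis, a specially initialized estimator needs only $\widetilde O(n^2)$ samples \cite{auddy}. Our sample bound is therefore not a record among all centralized estimators. To our knowledge, it is the first finite-sample global guarantee for MSP, and the first global recovery guarantee in decentralized DL.

\subsection{Our Contributions}
\begin{itemize}
\item We prove that MSP and DMSP, with their update rules unchanged, converge from almost every initial point. The sample size is $O(n^3/\theta)$ for $1/n\le\theta\le1/3$, and $O(n^4)$ for any fixed $\theta\in(0,1)$.
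\item With $O(n^{5/2}/\theta)$ samples, we obtain a basin of constant radius in the \emph{spectral} norm, together with an explicit communication schedule.
\item We add gradient tracking and a dither to DMSP, and prove convergence from every initial point in polynomial time. The number of rounds per iteration does not depend on the target accuracy.
\end{itemize}

Several tools come from earlier work. The split into a consensus error and a propagated error, and the use of the polar perturbation bound \cite{li}, follow \cite{lu}. Our test directions and the largest-entry calculation are those of \cite{djin}. Gradient tracking is standard \cite{nedic} and was combined with the power method in \cite{ye}. The null-set strategy for saddles comes from \cite{lee}, the coupling of two trajectories from \cite{cjin}, and the use of noise to avoid singular matrices from \cite{sankar}.

\subsection*{Notations}
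The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\fn\cdot$, and the entrywise $\ell^4$-norm is $\|\cdot\|_4$. Entrywise products and powers are marked by $\circ$. We write $\sk(M)=(M-M\T)/2$, and $\sigma_n(M)$ for the least singular value. The letter $P$ denotes a signed permutation matrix and $\Omega$ a skew-symmetric matrix. The relation $S\succeq0$ includes symmetry. Null sets in the orthogonal group $\On$ refer to Haar measure. The constants $C$ and $c$ are absolute unless parameters appear as subscripts.

\section{Problem Formulation}

Node $i\in\{1,\dots,N\}$ holds $Y_i=D_oX_i$, where $D_o\in\On$ and $n\ge2$. The entries of $X=[X_1,\dots,X_N]\in\mathbb R^{n\times p}$ are independent. Each is the product of a Bernoulli$(\theta)$ variable and an independent standard Gaussian. The columns may be divided among the nodes in any way. With $Y=D_oX$, the nodes seek some $PD_o\T$ by solving
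\[
\max_{A\in\On}\ \|AY\|_4^4 .
\]

Iteration $t$ contains $T_c^{(t)}$ communication rounds with column stochastic weight matrices $W^{(t,1)},W^{(t,2)},\dots$, which are fixed in advance. Let $(\pi^{(t)}_{ij})=W^{(t,T_c^{(t)})}\cdots W^{(t,1)}$. We assume that the network has a \emph{mixing time} $\tau$ in the following sense. For $0<\zeta\le1/2$ and $T_c^{(t)}\ge\tau\ln(1/\zeta)$, all $\pi^{(t)}_{ij}$ are positive and
\begin{equation}\label{mix}
\max_{j,k}\sum_i|\pi^{(t)}_{ij}-\pi^{(t)}_{ik}|\le\zeta\min_{i,j}\pi^{(t)}_{ij}.
\end{equation}

This covers the uniformly strongly connected networks of \cite{lu} with either weight rule proposed there. Indeed, those rules give self-loops and positive weights of at least $1/N$. If the connectivity window is $B$, a product of $NB$ consecutive matrices has entries at least $\omega=N^{-NB}$. After $s\ge NB$ rounds, the minimum in \eqref{mix} is thus at least $\omega$, and the left side is at most $2(1-\omega)^{\lfloor s/(NB)\rfloor}$. Well-connected networks mix much faster. A fixed symmetric stochastic matrix with second singular value $\lambda<1$ has $\tau=O(\ln(2N)/(1-\lambda))$.

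\section{$\ell^4$-Based Dictionary Learning Algorithms}

\subsection{The Centralized Algorithm}
Let $\cP(M)$ be a polar factor of $M$, that is, a maximizer of $\ip MV$ over $V\in\On$. Equivalently, $M\cP(M)\T\succeq0$. Positive scaling of $M$ does not change its polar factors. The factor is unique for invertible $M$. Otherwise $V=\cP(M)$ means that $V$ is one of them, and the algorithms may use any measurable choice. MSP is the iteration
\[
A^{(t+1)}=\cP\big((A^{(t)}Y)^{\circ3}Y\T\big).
\]

\subsection{The Decentralized Algorithms}
Node $i$ computes $M_i^{(t)}=(3\theta p)^{-1}(A_i^{(t)}Y_i)^{\circ3}Y_i\T$. It obtains $Z_i^{(t)}$ from the consensus rounds and sets $A_i^{(t+1)}=\cP(Z_i^{(t)})$. We study the rule of \cite{lu} and a version with tracking:
\begin{align*}
\text{DMSP:}\quad&Z_i^{(t)}=\sum_j\pi_{ij}^{(t)}M_j^{(t)},\\
\text{DMSP-T:}\quad&Z_i^{(t)}=\sum_j\pi_{ij}^{(t)}\big(Z_j^{(t-1)}+M_j^{(t)}-M_j^{(t-1)}\big),\qquad Z_j^{(-1)}=M_j^{(-1)}=0.
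\end{align*}
In both cases a message is one $n\times n$ matrix. Given a rate $\alpha\in(\theta,1)$ and a number $\kappa\ge1$, a \emph{$\kappa$-schedule} is a choice of rounds with
\[
T_c^{(t)}\ge\tau\big(\kappa+t\ln(1/\alpha)\big)\ \text{ for DMSP},\qquad T_c^{(t)}\ge\tau\kappa\ \text{ for DMSP-T}.
\]

In the \emph{dithered} algorithms, node 1 adds $\sigma\Xi^{(t)}$ to $M_1^{(t)}$ for $t<T_0$. Here $0<\sigma\le1/3$, and the $\Xi^{(t)}$ are independent and uniform on $[-1,1]^{n\times n}$. The factor $(3\theta p)^{-1}$ only fixes the scale of $\sigma$. No dither is used unless stated.

\section{Convergence Analysis}

Fix $0<\theta<\alpha<1$ and put $\gamma=\alpha-\theta$. As in \cite{lu}, let $\delta^{(t)}=\max_i\fn{A_i^{(t)}-A^{(t)}}$, where MSP and all nodes start at the same $A^{(0)}$.

\begin{thm}[Global Convergence, Informal Version of Theorem \ref{main}]
Let $1/n\le\theta\le1/3$, let $\gamma$ be a constant, and let $p\gtrsim n^3/\theta$. With high probability, MSP converges from almost every initial point to a signed permutation of one matrix near $D_o\T$. Given enough consensus rounds, $\delta^{(t)}=O(\alpha^t)$. The dithered algorithms converge to the same matrices from every initial point, at rate $\alpha$ after $\widetilde O(\theta n^5)$ iterations.
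\end{thm}

We multiply all iterates, messages and dithers on the right by $D_o$, keeping the symbols $M,Z,\Xi$ and writing $U=AD_o$. Define
\[
f(U)=\frac{\|UX\|_4^4}{12\theta p},\quad G_i(U)=\frac{(UX_i)^{\circ3}X_i\T}{3\theta p},\quad G=\sum_iG_i=\nabla f,\quad\Phi(U)=\cP(G(U)).
\]
Then MSP iterates $\Phi$. Since the iterates depend on the data, we use a single uniform measure of sampling error,
\[
\eta=\sup_{\|u\|=1}\Big|\frac{\|X\T u\|_4^4}{3\theta p}-(1-\theta)\|u\|_4^4-\theta\Big|.
\]
Moment bounds of the following type are classical (see \cite{guedon}). We include a proof in Appendix \ref{pconc} to obtain the dependence on $\theta$.

\begin{thm}\label{conc}
If $\theta p\ge n$, then $\eta\le C\big(\sqrt{n/(\theta p)}+n^2/(\theta p)\big)$ with probability at least $1-e^{-n}$.
\end{thm}

We first analyze the algorithms in the basins
\[
\cB_P=\{U\in\On:\|U-P\|\le r\},\qquad r=\gamma/20.
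\]
Here $\eta$ enters the Lipschitz constant of $\Phi$ and adds no error floor. This is why one sample size serves for all iterations.

\begin{thm}\label{local}
Let $\eta\le\gamma^2/(200\sqrt n)$. There is $\widehat U\in\On$ with $\fn{\widehat U-I}\le3\sqrt n\,\eta/(1-\theta)$ such that $P\widehat U$ is the only fixed point of $\Phi$ in $\cB_P$, and is interior to $\cB_P$. Run DMSP or DMSP-T on a $\kappa$-schedule with $\kappa\ge5\ln(10n/\gamma)$, with no dither from time $t_0$ on. If $\max_i\fn{U_i^{(t_0)}-U}\le\gamma^2/(1600n^2)$ for some $U\in\cB_P$, then for all $i$ and $k\ge0$,
\[
\fn{U_i^{(t_0+k)}-\Phi^k(U)}\le\alpha^k,\qquad\fn{U_i^{(t_0+k)}-P\widehat U}\le\sqrt n\,\alpha^k .
\]
\end{thm}

Appendix \ref{plocal} contains the proof. We next examine fixed points outside the basins, under either of the conditions
\begin{gather}
1/n\le\theta\le1/3,\qquad\gamma\ge1/n,\qquad\eta\le10^{-4}\min\{1/n,\gamma^2/\sqrt n\},\label{G1}\\
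\eta\le c_{\theta,\alpha}\,n^{-3/2},\label{G2}
\end{gather}
where $c_{\theta,\alpha}>0$ is sufficiently small. Each implies $\eta\le\min\{\theta/6,\gamma^2/(200\sqrt n)\}$. A fixed point satisfies $G(U)=SU$ with $S\succeq0$. For any $U\in\On$ and $S\succeq0$, define self-adjoint operators on skew-symmetric matrices by
\[
\cH\Omega=\sk\big(DG(U)[\Omega U]\,U\T\big),\qquad\cS\Omega=\sk(S\Omega),
\]
and put $Q_\mu(\Omega)=\ip\Omega{(\cH-\mu\cS)\Omega}$. At a fixed point, $Q_1$ is the Riemannian Hessian form of $f$.

\begin{thm}\label{saddle}
Let $U\in\On$ lie in no $\cB_P$, and let $S\succeq0$.

(a) If \eqref{G1} holds and $\fn{G(U)-SU}\le10^{-4}/n$, then $Q_\mu(\Omega_*)\ge0$ for some $\Omega_*\ne0$, where $\mu=1+1/(1000\theta n)$.

(b) If \eqref{G1} or \eqref{G2} holds and $G(U)=SU$, then $Q_1(\Omega_*)>0$ for some $\Omega_*$.
\end{thm}

Appendix \ref{psaddle} contains the proof. The perturbation allowed by \eqref{G1} has Frobenius norm of order $n^{-1/2}$, which can exceed the curvature of order $1/n$ found in \cite{djin}. We overcome this by averaging over many directions and by using $S\succeq0$, a property that general critical points lack. The resulting curvature forces a dithered trajectory to move.

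\begin{thm}\label{escape}
Assume \eqref{G1}. Put $m=\lceil6000\,\theta n\ln(1/\sigma)\rceil$ and $\rho=c_0\theta/m$, where $c_0$ is a small absolute constant, and suppose $2n\sigma\le\rho$. Fix $U\in\On$ in no $\cB_P$. Call $(\Xi^{(0)},\dots,\Xi^{(m-1)})$ \emph{trapping} if there are $V_0=U,V_1,\dots,V_m$ and matrices $B_t$ such that, for $0\le t<m$,
\begin{equation}\label{pseudo}
V_{t+1}=\cP\big(G(V_t)+\sigma\Xi^{(t)}+B_t\big),\qquad\fn{B_t}\le\sigma^3,
\end{equation}
and $\fn{V_{t+1}-U}\le\rho$. The dither is trapping with probability at most $\sigma$.
\end{thm}

Appendix \ref{pescape} contains the proof. The matrices $B_t$ may depend on the dither in any way, so they can absorb the consensus errors. We can now state the main result, with $\widehat A=\widehat UD_o\T$.

\begin{thm}[Global Convergence]\label{main}
Consider DMSP or DMSP-T on a $\kappa$-schedule, and the bounds
\begin{align}
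\delta^{(t)}&\le\alpha^{t-t_0}&&(t\ge t_0),\label{c1}\\
\max_i\fn{A_i^{(t)}-P\widehat A}&\le\sqrt n\,\alpha^{t-t_0}&&(t\ge t_0).\label{c2}
\end{align}
Each statement below holds with probability at least $1-e^{-n}$ over $X$, simultaneously for all data partitions and all networks satisfying \eqref{mix}. In each case
\[
\fn{\widehat A-D_o\T}\le\frac C{1-\theta}\Big(\frac n{\sqrt{\theta p}}+\frac{n^{5/2}}{\theta p}\Big).
\]

(a) \emph{Initial points in a basin.} Let $p\ge Cn^{5/2}/(\theta\gamma^4)$. If $\|A^{(0)}-PD_o\T\|\le\gamma/20$, then \eqref{c1} and \eqref{c2} hold with $t_0=0$ and $\kappa=5\ln(10n/\gamma)$.

(b) \emph{Almost every initial point.} Suppose that $p\ge C_{\theta,\alpha}n^4$, or that
\begin{equation}\label{sample}
1/n\le\theta\le1/3,\qquad\gamma\ge1/n,\qquad p\ge C\theta^{-1}(n^3+n^2\gamma^{-4}).
\end{equation}
For almost every $A^{(0)}\in\On$, MSP converges to some $P\widehat A$. Moreover, \eqref{c1} and \eqref{c2} hold for some finite $t_0$ and $\kappa$ that do not depend on the network or the partition.

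(c) \emph{Every initial point.} Assume \eqref{sample} and let $0<\beta<1$. Use dither of size $\sigma=(c\beta/n)^8$ for $T_0=O(\theta n^5\ln^4(n/\beta))$ iterations, as specified in \eqref{T0}, and take $\kappa=6\ln(1/\sigma)$. Let the $A_i^{(0)}\in\On$ be arbitrary and possibly different. With probability at least $1-\beta$ over the dither, \eqref{c2} holds for some $P$ with $t_0=T_0$.
\end{thm}

Appendix \ref{pmain} contains the proof. In (b), $t_0$ and $\kappa$ depend on the data and on $A^{(0)}$, and we do not bound them. Parts (a) and (c) are quantitative. Note also that \eqref{c1} is a geometric upper bound. We do not claim that $\delta^{(t)}$ decreases at every step, which \cite{lu} obtains from its hypothesis on the consensus error.

\section{Conclusion}

MSP and DMSP converge globally on a fixed data set. For $1/n\le\theta\le1/3$ and a constant rate gap $\gamma$, order $n^3/\theta$ samples suffice, fewer than the earlier local theorem needs at its first step. With tracking and dither, the total communication is polynomial in $n$, linear in $\tau$, and logarithmic in the inverse of the target distance to $P\widehat A$. A polynomial iteration bound without dither remains open, and we do not claim that the exponents of $n$ are optimal.

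\appendices
\section{Lemmas for the Convergence Analysis}

\begin{lem}[Known Results]\label{known}
(a) \cite[Theorem 1]{li} For invertible $M,M'$, the bound
\[
\|\cP(M)-\cP(M')\|\le\frac{2\|M-M'\|}{\sigma_n(M)+\sigma_n(M')}
\]
holds in the spectral norm and also in the Frobenius norm.

(b) \cite{banach} A symmetric multilinear form on a Euclidean space has norm $\sup_{\|u\|=1}|F(u,\dots,u)|$.

(c) \cite[Theorem 2.9]{abs} Let $g$ be semialgebraic, continuous on a compact domain, and $+\infty$ elsewhere. Suppose that a sequence in the domain satisfies $g(z_{t+1})+a\|z_{t+1}-z_t\|^2\le g(z_t)$ and $\operatorname{dist}(0,\partial g(z_{t+1}))\le a'\|z_{t+1}-z_t\|$ for fixed $a,a'>0$, where $\partial g$ is the limiting subdifferential. Then the sequence converges.
\end{lem}

Put $\bar G(U)=(1-\theta)U^{\circ3}+\theta U$, $\Lambda=4n^2$, and $h(\Omega)=3\sum_{i,j}u_{ij}^2(\Omega U)_{ij}^2$. Lipschitz constants refer to the Frobenius norm.

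\begin{lem}\label{basic}
Let $\sqrt n\,\eta\le1/3$, and let $U,V,U_j,V_j\in\On$.

(a) We have $0\le f(U)\le n/2$, $\fn{G(U)-\bar G(U)}\le\sqrt n\,\eta$ and $\|G(U)\|\le2$. The map $G-\bar G$ is $3\eta$-Lipschitz on $\On$. On the convex hull of $\On$, $G$ is $4$-Lipschitz and $DG$ is $8$-Lipschitz.

(b) $\sum_j\fn{G_j(U_j)}\le\Lambda/3$ and $\sum_j\fn{G_j(U_j)-G_j(V_j)}\le\Lambda\max_j\fn{U_j-V_j}$.

(c) Suppose also that $\eta\le\theta/6$. The eigenvalues of $\cH$ lie in $[\theta/2,4]$, and
\begin{equation}\label{hess}
\ip\Omega{\cH\Omega}\ge(1-\theta)h(\Omega)+(\theta-3\eta)\fn\Omega^2 .
\end{equation}
If $V=\cP(G(U)+E)$, then
\begin{equation}\label{ascent}
f(V)-f(U)\ge\tfrac\theta{24}\fn{V-U}^2-\tfrac6\theta\fn E^2 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $x_k$ be the columns of $X$, and set $F(v_1,\dots,v_4)=(3\theta p)^{-1}\sum_k\prod_l\ip{v_l}{x_k}$. Conditioning on the support shows that $\bar F=\EE F$ satisfies $\bar F(u,u,u,u)=(1-\theta)\|u\|_4^4+\theta\|u\|^4$. By Lemma \ref{known}(b), $\|F-\bar F\|=\eta$ and $\|F\|\le4/3$. If $u_i$ is row $i$ of $U$, the corresponding rows of $G(U)$ and $\bar G(U)$ are $F(u_i,u_i,u_i,\cdot)$ and $\bar F(u_i,u_i,u_i,\cdot)$. Also $\|U^{\circ3}\|\le1$, since its absolute row and column sums are at most 1. Part (a) follows by multilinearity.

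For (b), use $\fn{(Ux)^{\circ3}x\T}\le\|x\|^4$ and $\fn{((Ux)^{\circ3}-(Vx)^{\circ3})x\T}\le3\|x\|^4\fn{U-V}$, together with
\[
(3\theta p)^{-1}\sum_k\|x_k\|^4=\sum_{i,j}F(e_i,e_i,e_j,e_j)\le\Lambda/3.
\]

For a unit vector $u$,
\[
3\bar F(u,u,v,v)=3(1-\theta)\sum_ju_j^2v_j^2+\theta\|v\|^2+2\theta\ip uv^2 .
\]
Since $\ip\Omega{\cH\Omega}=3\sum_iF(u_i,u_i,(\Omega U)_i,(\Omega U)_i)$, this gives \eqref{hess} and the eigenvalue bounds. The scalar inequality $y^4-x^4-4x^3(y-x)\ge2x^2(y-x)^2$ gives
\[
f(V)-f(U)-\ip{G(U)}{V-U}\ge\tfrac12\sum_iF(u_i,u_i,v_i-u_i,v_i-u_i)\ge\tfrac\theta{12}\fn{V-U}^2 .
\]
Now $\ip{G(U)+E}{V-U}\ge0$ and Young's inequality give \eqref{ascent}.
\end{IEEEproof}

\begin{lem}\label{cons}
Let $\sqrt n\,\eta\le1/3$ and $\Gamma^{(t)}=\sum_jM_j^{(t)}$. On a $\kappa$-schedule, with or without dither,
\[
U_i^{(t+1)}=\cP(\Gamma^{(t)}+E_i^{(t)}),\qquad\epsilon_t:=\sum_i\fn{E_i^{(t)}}\le4\Lambda e^{-\kappa}.
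\]
For DMSP, $\epsilon_t\le\Lambda e^{-\kappa}\alpha^t$. For DMSP-T, with $\epsilon_{-1}=0$,
\[
\epsilon_t\le e^{-\kappa}\Big(\epsilon_{t-1}+2\sum_j\fn{M_j^{(t)}-M_j^{(t-1)}}\Big).
\]
\end{lem}
\begin{IEEEproof}
Let $y^{(-1)}$ be a probability vector, and put $y_i^{(t)}=\sum_j\pi^{(t)}_{ij}y_j^{(t-1)}$. Each $y^{(t)}$ is a probability vector with entries at least $\min_{i,j}\pi_{ij}^{(t)}$. Put $E_i^{(t)}=Z_i^{(t)}/y_i^{(t)}-\Gamma^{(t)}$ and $E_i^{(-1)}=0$. Scale invariance gives the formula for $U_i^{(t+1)}$. Column stochasticity gives $\sum_iZ_i^{(t)}=\Gamma^{(t)}$, so $\sum_iy_i^{(t)}E_i^{(t)}=0$.

We have $y_i^{(t)}E_i^{(t)}=\sum_j\pi_{ij}^{(t)}R_j$, where $R_j=M_j^{(t)}-y_j^{(t-1)}\Gamma^{(t)}$ for DMSP, and
\[
R_j=y_j^{(t-1)}E_j^{(t-1)}+M_j^{(t)}-M_j^{(t-1)}-y_j^{(t-1)}(\Gamma^{(t)}-\Gamma^{(t-1)})
\]
for DMSP-T. In both cases $\sum_jR_j=0$, so $\pi_{ij}^{(t)}$ may be replaced by $\pi_{ij}^{(t)}-\pi_{i1}^{(t)}$. Then \eqref{mix} gives $\epsilon_t\le\zeta\sum_j\fn{R_j}$, with $\zeta=e^{-\kappa}\alpha^t$ or $\zeta=e^{-\kappa}$ respectively. Finally, $\sum_j\fn{M_j^{(t)}}\le\Lambda/3+n\sigma\le\Lambda/2$. The stated bounds follow, the uniform one by induction.
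\end{IEEEproof}

\begin{lem}\label{basin}
Put $b=\gamma^2/400$ and $\alpha_0=\theta+\gamma/3$. Suppose that $\sqrt n\,\eta$, $\fn E$ and $\fn{E'}$ are at most $2b$, and that $U,V\in\cB_P$. Then $G(U)+E$ is invertible, $\|\cP(G(U)+E)-P\|\le\alpha_0r$, and
\[
\fn{\cP(G(U)+E)-\cP(G(V)+E')}\le\alpha_0\fn{U-V}+2\fn{E-E'} .
\]
\end{lem}
\begin{IEEEproof}
Since $G(PU)=PG(U)$, take $P=I$. We have $u_{ii}=1-\|u_i-e_i\|^2/2\ge1-r^2/2$. The off-diagonal part of $U^{\circ3}$ has absolute row and column sums at most $r^3$. Hence $\|U^{\circ3}-I\|\le3r^2/2+r^3\le2r^2$. Also $z\T Uz\ge1-r^2/2$ for unit $z$, so $\sigma_n(\bar G(U))\ge1-2r^2$. It follows that
\begin{gather*}
\sigma_n(G(U)+E)\ge1-2r^2-4b\ge1-\gamma/50,\\
\|G(U)+E-I\|\le\theta r+2r^2+4b=(\theta+0.3\gamma)r .
\end{gather*}
The formula for $u_{ii}$ gives $|u_{ii}-v_{ii}|\le r\|u_i-v_i\|$. For $j\ne i$ we have $|u_{ij}^3-v_{ij}^3|\le3r^2|u_{ij}-v_{ij}|$. Thus $\fn{U^{\circ3}-V^{\circ3}}\le4r\fn{U-V}$, and $G$ has Lipschitz constant at most $\theta+4r+3\eta\le\theta+0.3\gamma$ on $\cB_I$. Apply Lemma \ref{known}(a) and $(\theta+0.3\gamma)/(1-\gamma/50)\le\alpha_0$.
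\end{IEEEproof}

\begin{lem}\label{pivot}
Let $U\in\On$, let $K$ be symmetric, and suppose that $\Delta=KU-U^{\circ3}$ satisfies $\fn\Delta\le10^{-3}/\sqrt n$. Put $k(\Omega)=\tr(\Omega\T K\Omega)$. Call an entry \emph{large} if $u_{ij}^2>0.9$, and let $\ell$ be the sum of $1-u_{ij}^2$ over the large entries.

(a) If $K\succeq-I/2$, then $\ell\le278\fn\Delta^2$.

(b) If $\nu\ge0$ and $h(\Omega)-k(\Omega)\le\nu\fn\Omega^2$ for all $\Omega$, then $\ell\le2(n\fn\Delta)^{2/3}+2n\nu$.

(c) If $\ell\le10^{-3}$, then either $\fn{U-P}^2\le2\ell$ for some $P$, or some $\Omega\ne0$ satisfies
\begin{equation}\label{curv}
h(\Omega)-k(\Omega)\ge\tfrac1{400}\big(h(\Omega)+\fn\Omega^2/n\big).
\end{equation}
\end{lem}
\begin{IEEEproof}
The matrix with entries $q_{ij}=u_{ij}^2$ is doubly stochastic. The \emph{cross} of $(i,j)$ is the union of row $i$ and column $j$. Let $d_{ij}$ be the Frobenius norm of $\Delta$ on this cross. Let $o_{ij}$ be the sum of the fourth powers of the entries of $U$ on the cross, omitting $(i,j)$. For a fixed position we drop the subscripts and put $s=1-q$. Large entries lie in distinct rows and columns, so
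\begin{equation}\label{cross}
\sum_{\text{large}}d_{ij}^2\le2\fn\Delta^2 .
\end{equation}
With $v=Ue_j$ and $L=KU=U^{\circ3}+\Delta$, we have
\begin{equation}\label{three}
K_{ii}=\sum_lu_{il}L_{il},\qquad v\T Kv=\sum_au_{aj}L_{aj},\qquad e_i\T Kv=L_{ij}.
\end{equation}
Following \cite{djin}, take $\Omega^{ij}=e_iv\T-ve_i\T$. Then $\fn{\Omega^{ij}}^2=2s$ and $\Omega^{ij}U=e_ie_j\T-ve_i\T U$. Keeping only the terms on the cross in $h$, and using \eqref{three} and Cauchy--Schwarz, we get
\begin{equation}\label{hk}
h(\Omega^{ij})\ge3qs^2+3qo,\qquad k(\Omega^{ij})=K_{ii}+v\T Kv-2u_{ij}L_{ij}\le o+\sqrt{2s}\,d .
\end{equation}

(a) At a large entry put $z=v-u_{ij}e_i$, so that $\|z\|^2=s$. By \eqref{three},
\[
z\T Kz=\sum_{a\ne i}u_{aj}L_{aj}+q\sum_{l\ne j}u_{il}L_{il}-su_{ij}L_{ij}.
\]
The contribution of $U^{\circ3}$ is at most $s^2+qs^2-sq^2=s(1-2q^2)\le-0.62s$. The coefficients of the entries of $L$ have squared sum $s+q^2s+qs^2\le2s$. Hence $-s/2\le-0.62s+\sqrt{2s}\,d$, which gives $s\le139d^2$. Sum this using \eqref{cross}.

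(b) At a large entry, \eqref{hk} gives $2.7s^2\le\sqrt{2s}\,d+2\nu s$. Hence $s\le2\nu$ or $s\le d^{2/3}$. Sum this using H\"older's inequality and \eqref{cross}.

(c) Delete the rows and columns containing large entries. If nothing remains, the signs of the large entries form a matrix $P$ with $\fn{U-P}^2=2\sum_{\text{large}}(1-|u_{ij}|)\le2\ell$. Otherwise a block $\mathcal R$ of size $n'\times n'$ remains, with $n'\ge1$. The $q_{ij}$ in the remaining rows and deleted columns sum to at most $\ell$. The same holds with rows and columns exchanged. Let $q\le0.9$ be the largest $q_{ij}$ in $\mathcal R$.

\emph{Case 1: $q\ge0.1$.} Use the position of this entry. It is maximal in its cross, so $o\le2qs$. The quantity $3qs^2+(3q-1)o$ is at least $3qs^2\ge0.027$ if $q\ge1/3$, and at least $qs(1+3q)\ge0.1$ if $q<1/3$. By \eqref{hk}, $h-k\ge0.02$. Since $\fn{\Omega^{ij}}^2\le2$ and $h\le6$, this proves \eqref{curv}.

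\emph{Case 2: $q<0.1$.} We average over $\mathcal R$ with weights $q_{ij}$. Put $H=\sum_{\mathcal R}q_{ij}^2$. Cauchy--Schwarz and double stochasticity give
\[
H\ge\frac{(n'-\ell)^2}{n'^2}\ge0.998,\qquad\sum_{\mathcal R}q_{ij}o_{ij}\le2H+2\ell^2,\qquad\sum_{\mathcal R}q_{ij}d_{ij}\le\sqrt{2n}\,\fn\Delta .
\]
By \eqref{hk}, $0.9h(\Omega^{ij})\ge2.187q_{ij}$ on $\mathcal R$. Therefore
\[
\sum_{\mathcal R}q_{ij}\big(0.9h(\Omega^{ij})-k(\Omega^{ij})\big)\ge0.187H-2\ell^2-2\sqrt n\,\fn\Delta\ge0.18 .
\]
The weights sum to at most $n$. Thus some position has $0.9h-k\ge0.18/n\ge0.09\fn{\Omega^{ij}}^2/n$, which implies \eqref{curv}.
\end{IEEEproof}

The next lemma compares two trajectories without inverting $S$. It therefore applies even where $\Phi$ is discontinuous.

\begin{lem}\label{pair}
Let $\sqrt n\,\eta\le1/3$, $0<\rho\le1/2$, $U\in\On$, $S\succeq0$, $\|S\|\le3$ and $\fn{G(U)-SU}\le4\rho$.

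(a) Let $V,V'\in\On$, $V_+=\cP(G(V)+E)$ and $V_+'=\cP(G(V')+E')$ all lie within Frobenius distance $\rho$ of $U$, with $\fn E,\fn{E'}\le\rho$. Put $\Omega=\sk((V-V')U\T)$ and $\Omega_+=\sk((V_+-V'_+)U\T)$. For an absolute constant $C_1$,
\[
\fn{\cS\Omega_+-\cH\Omega-\sk((E-E')U\T)}\le C_1\rho\big(\fn\Omega+\fn{\Omega_+}+\fn{E-E'}\big).
\]

(b) For any skew-symmetric $\Omega,\Omega_+$ and $\mu>0$, put $R=\cS\Omega_+-\cH\Omega$ and $w=\Omega_+-\mu\Omega$. Then
\[
Q_\mu(\Omega_+)-\mu^2Q_\mu(\Omega)=\ip w{(\cH+\mu\cS)w}-2\mu\ip wR .
\]
\end{lem}
\begin{IEEEproof}
(a) The matrix $(V-V')(V+V')\T$ is skew-symmetric. Hence the symmetric part of $(V-V')U\T$ has Frobenius norm at most $\rho\fn{V-V'}$. It follows that $\fn{V-V'}\le2\fn\Omega$ and $\fn{V-V'-\Omega U}\le2\rho\fn\Omega$. The same bounds hold for $V_+-V_+'$ and $\Omega_+$. Subtracting the two symmetry conditions for the polar factors gives
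\[
\sk\big((G(V)-G(V')+E-E')V_+\T\big)+\sk\big((G(V')+E')(V_+-V_+')\T\big)=0 .
\]
By Lemma \ref{basic}(a), $G(V)-G(V')=DG(U)[\Omega U]+O(\rho\fn\Omega)$. The first term is therefore $\cH\Omega+\sk((E-E')U\T)+O(\rho\fn\Omega+\rho\fn{E-E'})$. Since $\fn{G(V')+E'-SU}\le9\rho$, the second is $-\cS\Omega_++O(\rho\fn{\Omega_+})$. All errors are in the Frobenius norm, with absolute constants.

(b) The left side equals $\ip w{(\cH-\mu\cS)(\Omega_++\mu\Omega)}$, and $(\cH-\mu\cS)(\Omega_++\mu\Omega)=(\cH+\mu\cS)w-2\mu R$.
\end{IEEEproof}

\begin{lem}\label{dither}
Let $\Xi$ be a dither matrix. For every fixed $M$, the probability that $\sigma_n(M+\sigma\Xi)<\sigma^2$ is at most $n^2\sigma$. If a Borel set meets every line in a fixed direction in a set of diameter at most $a$, it contains $\Xi$ with probability at most $na/2$.
\end{lem}
\begin{IEEEproof}
Both claims are invariant under right multiplication by $D_o$, so take $\Xi$ uniform on the cube. If $\sigma_n<\sigma^2$, some row is within $\sqrt n\sigma^2$ of the span of the others. Condition on those other rows. A unit vector orthogonal to them has a coordinate of size at least $n^{-1/2}$. The event therefore confines one entry of $\Xi$, given the rest, to an interval of length at most $2n\sigma$. A union bound over rows proves the first claim. The projection of the cube orthogonal to a unit vector $v$ has volume $2^{n^2-1}\|v\|_1\le2^{n^2-1}n$. Fubini's theorem proves the second claim.
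\end{IEEEproof}

\begin{lem}\label{regular}
Almost surely on the event $\operatorname{rank}X=n$, there is an open set of full measure in $\On$ on which $G(U)$ is invertible and $\Phi$ is a local diffeomorphism.
\end{lem}
\begin{IEEEproof}
Since $G(PU)=PG(U)$, it suffices to treat $\det U=1$. Condition on the support of $X$. We may assume that it contains $n$ positions in distinct rows and columns, since otherwise $\operatorname{rank}X<n$. Write $U=e^\Theta$ with $\Theta$ skew-symmetric. Let $\Theta$ and the supported entries of $X$ be complex, and continue to use transposes without conjugation.

Let $\mathcal O$ be the set of parameters for which $GG\T$ has $n$ distinct nonzero eigenvalues, where $G=G(U)$. It is the complement of the zero set of an entire function, so it is connected if nonempty. On $\mathcal O$, the matrix $GG\T$ has exactly $2^n$ square roots $S$, which are locally holomorphic. For each of them define a linear map on skew-symmetric matrices by
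\[
\mathcal L_S\Omega=\sk\big(DG(U)[\Omega U]\,(S^{-1}G)\T\big).
\]
The product $\mathcal J=\prod_S\det\mathcal L_S$ is single-valued and holomorphic on $\mathcal O$.

We exhibit a point of $\mathcal O$ where $\mathcal J\ne0$. Set all entries of $X$ outside the $n$ chosen positions to zero. Choose the remaining ones so that $G(U)=U^{\circ3}D_1$, with $D_1=\operatorname{diag}(1,\dots,n)$. Let every entry of $\Theta$ above the diagonal equal a small $s>0$. Then $G=D_1+O(s^2)$, so this point lies in $\mathcal O$. For each square root, $S^{-1}G=\Sigma+O(s^2)$ with $\Sigma$ a diagonal sign matrix. We have $DG(U)[\Omega U]=3(U^{\circ2}\circ(\Omega U))D_1$. For $\fn\Omega=1$, the matrix $U^{\circ2}\circ(\Omega U)$ has diagonal part $O(s)$ and off-diagonal part $s^2\Omega+O(s^3)$. Since $\sk$ vanishes on diagonal matrices,
\[
(\mathcal L_S\Omega)_{ij}=\tfrac32s^2(i\Sigma_{ii}+j\Sigma_{jj})\Omega_{ij}+O(s^3).
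\]
The multipliers are nonzero for $i\ne j$. Thus every $\mathcal L_S$ is invertible for small $s$.

By the identity theorem, $\mathcal J$ does not vanish identically on any real open ball in $\mathcal O$. Zero sets of nonzero real-analytic functions are null. Hence almost every real parameter lies in $\mathcal O$ and has $\mathcal J\ne0$. At such a parameter, $\Phi=S^{-1}G$ with $S$ the positive root, and $\Phi$ is smooth near $U$. Differentiating $\sk(G(U)\Phi(U)\T)=0$ shows that $D\Phi(U)[\Omega U]=0$ forces $\mathcal L_S\Omega=0$, and hence $\Omega=0$. To finish, apply Fubini's theorem. The supported entries of $X$ have a density, and the exponential maps onto $\mathrm{SO}(n)$ and sends null sets to null sets.
\end{IEEEproof}

\section{Proof of Theorem \ref{conc}}\label{pconc}
\begin{IEEEproof}
Fix a unit vector $u$, and let $\xi=\ip ux$ for a column $x$ of $X$. Given the support, $\xi$ is Gaussian with a variance $v\in[0,1]$, and $\EE v=\theta$. Hence $\EE[\xi^8e^{\xi^2/4}]\le C_0\theta$, where $C_0=\EE[g^8e^{g^2/4}]$ for a standard Gaussian $g$.

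Put $s=5n$, $L=4(s+\ln(C_0\theta p))$ and $\chi=\xi^4\mathbf 1\{\xi^2\le L\}$. For $|\lambda|\le1/(4L)$,
\[
\EE e^{\lambda\chi}\le1+\lambda\EE\chi+\tfrac12\lambda^2\EE[\chi^2e^{|\lambda|\chi}]\le\exp\big(\lambda\EE\chi+\tfrac12C_0\theta\lambda^2\big).
\]
By Chernoff's bound, the sum of the $p$ copies of $\chi$ is within $\sqrt{2C_0\theta ps}+4Ls$ of its mean, except with probability $2e^{-s}$. Both $p\,\mathbb P(\xi^2>L)$ and $p\,\EE(\xi^4-\chi)$ are at most $C_0\theta pe^{-L/4}=e^{-s}$.

Take a $1/8$-net of the sphere with at most $17^n$ points. By Lemma \ref{known}(b), the expression defining $\eta$ is $4\eta$-Lipschitz on the sphere. So $\eta$ is at most twice its maximum on the net. Except with probability $3\cdot17^ne^{-5n}\le e^{-n}$,
\[
\eta\le\frac2{3\theta p}\big(\sqrt{2C_0\theta ps}+4Ls+1\big).
\]
The claim follows from $\ln(\theta p)\le n+\sqrt{\theta p/n}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{local}}\label{plocal}
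\begin{IEEEproof}
By Lemma \ref{basin}, $\Phi$ is an $\alpha_0$-contraction of $\cB_I$ into its interior. Let $\widehat U$ be its fixed point. Taking $U=V=I$, $E=0$ and $E'=I-G(I)$ in that lemma gives $\fn{\Phi(I)-I}\le2\sqrt n\,\eta$. Hence $\fn{\widehat U-I}\le2\sqrt n\,\eta/(1-\alpha_0)\le3\sqrt n\,\eta/(1-\theta)$. The identity $G(PU)=PG(U)$ handles the other basins.

Put $V_0=U$, $V_{k+1}=\cP(\Gamma^{(t_0+k)})$ and $d_k=\max_i\fn{U_i^{(t_0+k)}-V_k}$. The choice of $\kappa$ gives
\begin{equation}\label{kap}
8\Lambda^2\sqrt n\,e^{-\kappa}\le b\alpha^2 .
\end{equation}
We prove by induction that
\[
V_k\in\cB_P,\qquad\Lambda d_k\le b\alpha^k,\qquad\fn{V_k-\Phi^k(U)}\le\frac{3b}\gamma\alpha^k,\qquad\epsilon_{t_0+k}\le\frac{b\alpha^{k+1}}{2\Lambda}.
\]
Since $\fn{\Phi^k(U)-P\widehat U}\le2r\sqrt n\,\alpha^k$, the first three statements imply
\begin{equation}\label{near}
\fn{U_i^{(t_0+k)}-\Phi^k(U)}\le\alpha^k/100,\qquad\fn{U_i^{(t_0+k)}-P\widehat U}\le\sqrt n\,\alpha^k/8,
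\end{equation}
which proves the theorem.

The case $k=0$ follows from the hypothesis, Lemma \ref{cons} and \eqref{kap}. Assume the four statements at $k$. Lemma \ref{basic}(b) gives $\fn{\Gamma^{(t_0+k)}-G(V_k)}\le b\alpha^k$, and $\epsilon_{t_0+k}\le b$. Lemma \ref{basin} now gives $V_{k+1}\in\cB_P$, $d_{k+1}\le2\epsilon_{t_0+k}$, and
\[
\fn{V_{k+1}-\Phi^{k+1}(U)}\le\Big(\frac{3b\alpha_0}\gamma+2b\Big)\alpha^k=\frac{3b}\gamma\alpha^{k+1}.
\]
Thus the first three statements, and \eqref{near}, hold at $k+1$. In particular, each node moves by at most $\sqrt n\,\alpha^k/4$ in this step. For either algorithm, Lemmas \ref{basic}(b) and \ref{cons} give $\epsilon_{t_0+k+1}\le e^{-\kappa}\Lambda\sqrt n\,\alpha^k$. The fourth statement follows from \eqref{kap}.
\end{IEEEproof}

\section{Proof of Theorem \ref{saddle}}\label{psaddle}
\begin{IEEEproof}
Use Lemma \ref{pivot} with $K=(S-\theta I)/(1-\theta)$. Then $\Delta=(SU-\bar G(U))/(1-\theta)$ and $\ip\Omega{\cS\Omega}=(1-\theta)k(\Omega)+\theta\fn\Omega^2$. By \eqref{hess},
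\begin{equation}\label{Q1}
Q_1(\Omega)\ge(1-\theta)\big(h(\Omega)-k(\Omega)\big)-3\eta\fn\Omega^2 .
\end{equation}

(a) Here $K\succeq-I/2$ and $\fn\Delta\le3\cdot10^{-4}\min\{n^{-1/2},\gamma\}$. Lemma \ref{pivot}(a) gives $\ell\le10^{-3}$ and $\sqrt{2\ell}\le24\fn\Delta<r$. Since $U$ lies in no basin, some $\Omega_*\ne0$ satisfies \eqref{curv}. Put $a=h(\Omega_*)+\fn{\Omega_*}^2/n$. By \eqref{Q1},
\[
Q_1(\Omega_*)\ge a/600-3\cdot10^{-4}a\ge a/1000.
\]
Also $k(\Omega_*)\le h(\Omega_*)$ and $\theta n\ge1$, so $\ip{\Omega_*}{\cS\Omega_*}\le\theta na$. Hence $Q_\mu(\Omega_*)\ge0$.

(b) Under \eqref{G1}, we have just shown $Q_1(\Omega_*)>0$. Assume \eqref{G2}, and suppose that $Q_1\le0$ everywhere. By \eqref{Q1}, Lemma \ref{pivot}(b) applies with $\nu=3\eta/(1-\theta)$, and $n\fn\Delta\le c_{\theta,\alpha}/(1-\theta)$. For small $c_{\theta,\alpha}$ we obtain $\ell\le\min\{10^{-3},r^2/2\}$ and $\nu<1/(400n)$. This excludes both alternatives in Lemma \ref{pivot}(c), a contradiction.
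\end{IEEEproof}

\section{Proof of Theorem \ref{escape}}\label{pescape}
\begin{IEEEproof}
Put $C_2=4C_1+2$ and $c_0=1/(46C_2)$. By compactness, the trapping condition is closed jointly in $U$ and the dither. The perturbations in \eqref{pseudo} have Frobenius norm at most $2n\sigma\le\rho$.

If there is no trapping sequence, we are done. Otherwise choose one, and fix $S=(G(U)+\sigma\Xi^{(0)}+B_0)V_1\T$ for the rest of the proof. Then $S\succeq0$, $\|S\|\le3$ and $\fn{G(U)-SU}\le4\rho\le10^{-4}/n$. Take $\mu$ and $\Omega_*$ from Theorem \ref{saddle}(a). The choice of $m$ gives $\mu^{-m}\le\sigma^3$.

Consider any two trapping sequences that differ only in their first matrices $\Xi$ and $\Xi'$, with
\[
\sigma(\Xi-\Xi')=(\cH\Omega_0)U,\qquad\Omega_0\in\mathbb R\Omega_* .
\]
We claim that $\fn{\Omega_0}<\sigma^3/\rho$. Suppose not. Let $V_t,V_t'$ be corresponding trajectories, and put $\Omega_t=\sk((V_t-V_t')U\T)$ for $1\le t\le m$. By Lemma \ref{pair}(a), the residuals $R_t=\cS\Omega_{t+1}-\cH\Omega_t$ satisfy
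\[
\fn{R_t}\le C_2\big(\rho\fn{\Omega_t}+\rho\fn{\Omega_{t+1}}+\sigma^3\big),\qquad0\le t<m.
\]
At $t=0$ the two starting points agree, and the term $\cH\Omega_0$ comes from the difference of the dithers.

Put $\Psi_t=\mu^{-t}\Omega_t$ and $z=\max_{0\le t\le m}\fn{\Psi_t}$. Since $\sigma^3\le\rho z$ and $1\le\mu\le2$, we have $\mu^{-t}\fn{R_t}\le4C_2\rho z$. Divide the identity in Lemma \ref{pair}(b) by $\mu^{2t+2}$. Using $\cH+\mu\cS\succeq\theta/2$ and Young's inequality, we get
\[
Q_\mu(\Psi_{t+1})-Q_\mu(\Psi_t)\ge\frac\theta4\fn{\Psi_{t+1}-\Psi_t}^2-\frac{64C_2^2\rho^2z^2}\theta .
\]
Sum over $t$. Since $Q_\mu(\Psi_0)\ge0$, Cauchy--Schwarz and the choice of $\rho$ give
\[
4\fn{\Psi_m}^2\ge Q_\mu(\Psi_m)\ge\frac\theta{4m}\big(z-\fn{\Psi_m}\big)^2-\frac{\theta z^2}{32m}.
\]
If $\fn{\Psi_m}\le z/2$, this implies $z\le\sqrt{128m/\theta}\,\fn{\Psi_m}$. Otherwise the same bound is immediate. Since $\fn{\Omega_m}\le2\rho$,
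\[
\fn{\Omega_0}\le z\le2\rho\sqrt{128m/\theta}\,\mu^{-m}\le\sigma^3<\sigma^3/\rho .
\]
This contradiction proves the claim.

Now fix the later dithers. The trapping values of the first dither meet each line parallel to $(\cH\Omega_*)U$ in a set of diameter at most $4\sigma^2/\rho$. By Lemma \ref{dither}, their probability is at most $2n\sigma^2/\rho\le\sigma$.
\end{IEEEproof}

\section{Proof of Theorem \ref{main}}\label{pmain}
\begin{IEEEproof}
Work on the event of Theorem \ref{conc}. For large constants, the sample size in (a) gives $\eta\le\gamma^2/(200\sqrt n)$, condition \eqref{sample} gives \eqref{G1}, and $p\ge C_{\theta,\alpha}n^4$ gives \eqref{G2}. Theorem \ref{local} then proves (a) and the bound on $\widehat A$.

\smallskip\noindent\textbf{1. Every MSP trajectory converges.}
Assume \eqref{G1} or \eqref{G2}. Let $g=-f$ on $\On$ and $g=+\infty$ elsewhere. Sufficient decrease follows from \eqref{ascent}. The matrix $G(U^{(t)})$ is normal to $\On$ at $U^{(t+1)}$. Hence $G(U^{(t)})-G(U^{(t+1)})\in\partial g(U^{(t+1)})$, and its norm is at most $4\fn{U^{(t+1)}-U^{(t)}}$. By Lemma \ref{known}(c), $U^{(t)}$ converges to some $U$. The limit satisfies $S:=G(U)U\T=\lim_tG(U^{(t)})(U^{(t+1)})\T\succeq0$.

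\smallskip\noindent\textbf{2. Limits outside the basins attract a null set.}
Call $U$ \emph{bad} if $S=G(U)U\T\succeq0$ and $U$ lies in no basin. Fix a bad $U$. By Theorem \ref{saddle}(b), there are $\Omega_*$ and $\mu>1$ with $Q_\mu(\Omega_*)>0$. Since $\cH$ is invertible, we may also choose $\mu$ so that $\cH-\mu\cS$ is invertible.

For small $\rho>0$, let $\mathcal T_U$ be the compact set of points from which some MSP trajectory stays within Frobenius distance $\rho$ of $U$ forever. For two such trajectories, put $\Omega_t=\sk((V_t-V_t')U\T)$, and define $R_t,w_t$ as in Lemma \ref{pair}(b). The identity $(\cH-\mu\cS)\Omega_t=\cS w_t-R_t$ and Lemma \ref{pair}(a) give
\[
\fn{R_t}\le C_1\rho\big(\fn{\Omega_t}+\fn{\Omega_{t+1}}\big)\le C_U\rho\big(\fn{w_t}+\fn{R_t}\big),
\]
where $C_U$ does not depend on $\rho$. Choose $\rho$ so small that this forces $2\mu\fn{R_t}\le\frac\theta2\fn{w_t}$. Lemma \ref{pair}(b) then gives $Q_\mu(\Omega_{t+1})\ge\mu^2Q_\mu(\Omega_t)$. The $\Omega_t$ are bounded, so $Q_\mu(\Omega_0)\le0$. Thus, in the local chart $V\mapsto\sk(VU\T)$, the set $\mathcal T_U$ meets each line parallel to $\Omega_*$ at most once. It is therefore null.

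Countably many of the open balls just chosen cover the bad points. A trajectory with a bad limit eventually enters one of the corresponding sets $\mathcal T_U$. Since $G(I)$ is invertible, $X$ has rank $n$, and Lemma \ref{regular} shows that preimages of null sets under $\Phi$ are null. Hence, for almost every $U^{(0)}$, the limit is not bad and every $G(U^{(t)})$ is invertible.

\smallskip\noindent\textbf{3. Proof of (b).}
Fix such a $U^{(0)}$. Its limit is a fixed point in some $\cB_P$, so it equals $P\widehat U$. This point is interior, so $U^{(t_0)}\in\cB_P$ for some $t_0$. By Lemmas \ref{basic}(b) and \ref{cons},
\[
U_i^{(t+1)}=\cP(G(U^{(t)})+E)\quad\text{for some $E$ with}\quad\fn E\le\Lambda\delta^{(t)}+4\Lambda e^{-\kappa}.
\]
We have $\delta^{(0)}=0$, and $\cP$ is continuous at each $G(U^{(t)})$. By induction on $t\le t_0$, $\delta^{(t)}\to0$ as $\kappa\to\infty$, uniformly over networks and partitions. For large $\kappa$, Theorem \ref{local} applies with $U=U^{(t_0)}$.

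\smallskip\noindent\textbf{4. Proof of (c).}
Take $m$ and $\rho$ from Theorem \ref{escape}, and set
\begin{equation}\label{T0}
J=\Big\lfloor\frac{13nm}{\theta\rho^2}\Big\rfloor+1,\qquad T_0=1+Jm=O\big(\theta n^5\ln^4(1/\sigma)\big).
\end{equation}
Recall that $\sigma=(c\beta/n)^8$ and $\gamma\ge1/n$, and note that $\ln^4(1/\sigma)=O(\sigma^{-1/8})$. A small absolute $c$ therefore ensures
\[
2n\sigma\le\min\{\rho,2b\},\qquad128n^4\sigma\le1,\qquad2n^2\sigma T_0\le\beta,\qquad\kappa\ge5\ln(10n/\gamma).
\]

Put $V_{t+1}=\cP(\Gamma^{(t)})$. Both $V_t$ and the $U_i^{(t)}$ are determined by the dithers before time $t$. Divide the steps from $V_1$ to $V_{T_0}$ into $J$ windows of length $m$. Apply Lemma \ref{dither} and Theorem \ref{escape} conditionally on the past. Except with probability $T_0n^2\sigma+J\sigma\le\beta$, the following both hold:
\begin{itemize}
\item $\sigma_n(\Gamma^{(t)})\ge\sigma^2$ for all $t<T_0$;
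\item no window starting outside the basins has a trapping dither.
\end{itemize}
Work on this event. Lemma \ref{cons} gives $\epsilon_t\le4\Lambda\sigma^6<\sigma^2$. By Lemma \ref{known}(a),
\begin{equation}\label{agree}
\max_i\fn{U_i^{(t)}-V_t}\le8\Lambda\sigma^4\le\sigma^3/\Lambda,\qquad1\le t\le T_0 .
\end{equation}
By Lemma \ref{basic}(b), the sequence $V_t$ satisfies \eqref{pseudo} for $1\le t<T_0$. Its perturbations have norm at most $2n\sigma$. Summing \eqref{ascent} gives
\[
\sum_{t=1}^{T_0-1}\fn{V_{t+1}-V_t}^2\le\frac{12n}\theta+\frac{576n^2\sigma^2T_0}{\theta^2}\le\frac{13n}\theta .
\]
A window starting outside the basins leaves the $\rho$-ball around its starting point, so it contributes at least $\rho^2/m$ to this sum. Since $J\rho^2/m>13n/\theta$, some window starts in a basin $\cB_P$. By Lemma \ref{basin}, $V_t$ stays in $\cB_P$ up to time $T_0$. By \eqref{agree} and $\sigma^3\le b$, Theorem \ref{local} applies with $t_0=T_0$ and $U=V_{T_0}$. This proves \eqref{c2}.
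\end{IEEEproof}

\end{document}
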